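\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\f}{\varphi}
\newcommand{\At}{\mathrm{Prop}}
\newcommand{\lit}{\mathrm{Lit}}
\newcommand{\Lang}{\mathcal{L}_{\At}}
\newcommand{\PL}{\mathcal{P}(\lit)}

\title{Belnap-Dunn Probabilities from a Single Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klein, Majer and Rafiee Rad showed that, over finitely many atoms, every non-standard probability assignment for Belnap-Dunn logic is induced by exactly one probability measure on sets of literals. We give a short, self-contained proof of this theorem and of its four-valued version. The measure is read off as the successive differences of the assignment along one chain of formulas, which makes non-negativity, normalization and uniqueness immediate. One telescoping sum, of a kind familiar from the greedy algorithm, shows that the measure is correct on every formula. The proof uses no normal form theorem, no recursive construction of masses and no extension theorem for measures.
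\end{abstract}

\section{Introduction}

A classical probability function on a finite propositional language is easily turned into a measure on valuations. Each valuation is the only model of some formula, and it inherits the probability of that formula. This recipe fails in Belnap-Dunn logic \citep[BD, cf.][]{Belnap,Dunn76}, where a statement may be neither true nor false, or both. The language of BD can report that a piece of information is present, but not that it is absent. Valuations can therefore not, in general, be isolated by formulas, and their masses have to be found indirectly.

Probabilities over BD and related logics were studied by \citet{Mares} and \citet{Dunn10}. The result that concerns us is the main theorem of \citet[Theorem 4]{KMR}: if there are finitely many atoms, three axioms guarantee that an assignment of numbers to formulas comes from a unique probability measure on valuations. This theorem and its four-valued companion have since been used in logics for reasoning about probabilities \citep{B22,B23}, and the framework has been adapted to a six-valued logic \citep{BCH}.

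We know of two proofs written for this setting. The original one defines the masses by downward recursion on sets of literals, and passes from conjunctions of literals to arbitrary formulas by disjunctive normal forms. The second, by \citet[Theorem 3.4]{B22}, concerns existence. It uses irredundant normal forms to identify formulas with upward closed sets, and so reduces the problem to probability functions on distributive lattices in the sense of \citet{Zhou}. Existence can also be obtained from more general results, such as the characterization of mixtures of valuations by \citet{Paris} or the extension theorem of \citet{Smiley} and \citet{HT}.

The aim of this paper is a proof that needs none of these tools. We list the valuations by size and observe that every proper, non-empty tail of the list is defined by a formula. The probabilities of these formulas form a tail distribution function, and so determine a measure. It remains only to add up one instance of the third axiom for each step of the chain. The device of taking increments along a chain and telescoping is not ours. It underlies the greedy algorithm of \citet{Edmonds} and the marginal vectors of \citet{Shapley}; see \citet[Section 5]{Lovasz} for infinite versions and the extension of modular set functions. Our contribution is to apply it directly to formulas, where it replaces the normal form argument as well as the construction of the measure.

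Sections \ref{prelim} to \ref{ax} recall the framework of \citet{KMR}. Section \ref{comp} contains the proof, and Section \ref{concl} compares it with the earlier ones. No cited result is used as a premise.

\section{Logical Preliminaries}\label{prelim}

Throughout, $\At$ is a finite, non-empty set of atoms,\footnote{Without atoms there are no formulas and there is just one valuation, so the theorems below are trivial.} and $\lit=\At\cup\{\neg q\mid q\in\At\}$. The language $\Lang$ is generated from $\At$ by $\neg$ and $\wedge$, with $\f\vee\psi$ short for $\neg(\neg\f\wedge\neg\psi)$. It has no constants.

A {\bf valuation} decides independently, for each atom, whether it is true and whether it is false. We identify it with a set $x\subseteq\lit$. Truth ($\models^+$) and falsity ($\models^-$) are given by
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
$x\models^+q$ & iff $q\in x$ & $x\models^-q$ & iff $\neg q\in x$\\
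$x\models^+\neg\f$ & iff $x\models^-\f$ & $x\models^-\neg\f$ & iff $x\models^+\f$
\end{tabular}

\smallskip
\begin{tabular}{ll}
$x\models^+\f\wedge\psi$ & iff $x\models^+\f$ and $x\models^+\psi$\\
$x\models^-\f\wedge\psi$ & iff $x\models^-\f$ or $x\models^-\psi$.
\end{tabular}
\end{center}
The {\bf truth set} of $\f$ is $[\f]=\{x\subseteq\lit\mid x\models^+\f\}$. {\bf First degree entailment} $\f\vDash_L\psi$ means $[\f]\subseteq[\psi]$, and two formulas are {\bf equivalent} if they have the same truth set. The main proof needs only the following about BD.

\begin{fact}\label{basic}
For all $\ell\in\lit$ and $\f,\psi\in\Lang$:\\
$i)$ $[\ell]=\{x\mid\ell\in x\}$, $[\f\wedge\psi]=[\f]\cap[\psi]$ and $[\f\vee\psi]=[\f]\cup[\psi]$.\\
$ii)$ $\emptyset\notin[\f]$ and $\lit\in[\f]$.
\end{fact}
\begin{proof}
Part $i)$ is read off the clauses. For $ii)$, every atom is neither true nor false under $\emptyset$, and both true and false under $\lit$. Each of these two properties is preserved by $\neg$ and $\wedge$.
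\end{proof}

\section{Probabilistic Models}\label{models}

A model attaches a valuation to each point of an ordinary probability space.

\begin{definition}
$i)$ A {\bf probabilistic model} $\langle\Sigma,\mu,v^+,v^-\rangle$ consists of an at most countable set $\Sigma$, a probability measure $\mu$ on all subsets of $\Sigma$, and maps $v^+,v^-\colon\At\to\mathcal{P}(\Sigma)$. The valuation at $s\in\Sigma$ is
\[ n(s)=\{q\mid s\in v^+(q)\}\cup\{\neg q\mid s\in v^-(q)\}, \]
and the {\bf extensions} of $\f$ are $|\f|^\pm=\{s\in\Sigma\mid n(s)\models^\pm\f\}$.\\
$ii)$ The model is {\bf canonical} if $\Sigma=\PL$ and $n$ is the identity.
\end{definition}

\noindent Thus a canonical model amounts to a probability measure on $\PL$, and in such a model $|\f|^+=[\f]$.

\begin{definition}
A probabilistic model {\bf induces} the functions $p_\mu\colon\Lang\to\mathbb{R}$ and $\hat p_\mu\colon\Lang\to\mathbb{R}^4$ given, with $T=|\f|^+$ and $F=|\f|^-$, by
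\begin{align*}
p_\mu(\f)&=\mu(T),\\
\hat p_\mu(\f)&=\bigl(\mu(T\setminus F),\ \mu(F\setminus T),\ \mu(\Sigma\setminus(T\cup F)),\ \mu(T\cap F)\bigr).
\end{align*}
The four entries are called pure belief, pure disbelief, uncertainty and conflict.
\end{definition}

\section{Axioms of Non-standard and Four-valued Probability}\label{ax}

There is one set of axioms for each kind of induced function.

\subsubsection*{Non-standard probabilities}

\begin{definition}
We call $p\colon\Lang\to\mathbb{R}$ a {\bf non-standard probability assignment} if, for all formulas $\f$ and $\psi$,
\begin{center}
\begin{tabular}{ll}
(A1) & $0\le p(\f)\le1$\\
(A2) & $\f\vDash_L\psi$ implies $p(\f)\le p(\psi)$\\
(A3) & $p(\f)+p(\psi)=p(\f\wedge\psi)+p(\f\vee\psi)$.
\end{tabular}
\end{center}
\end{definition}

\noindent By (A2), equivalent formulas receive the same value. We use this without further mention.

\subsubsection*{Four-valued probabilities}

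\begin{definition}
We call $\hat p\colon\Lang\to\mathbb{R}^4$, written $\hat p(\f)=(b_\f,d_\f,u_\f,c_\f)$, a {\bf four-valued probability assignment} if, for all formulas $\f$ and $\psi$,
\begin{center}
\begin{tabular}{ll}
(D1) & $b_\f,d_\f,u_\f,c_\f\ge0$\\
(D2) & $b_\f+d_\f+u_\f+c_\f=1$\\
(D3) & $b_{\neg\f}=d_\f$ and $c_{\neg\f}=c_\f$\\
(D4) & $\f\vDash_L\psi$ implies $b_\f+c_\f\le b_\psi+c_\psi$\\
(D5) & $b_{\f\wedge\neg\f}=0$ and $c_{\f\wedge\neg\f}=c_\f$\\
(D6) & $b_\f+c_\f+b_\psi+c_\psi=b_{\f\wedge\psi}+c_{\f\wedge\psi}+b_{\f\vee\psi}+c_{\f\vee\psi}$.
\end{tabular}
\end{center}
The {\bf total belief} of $\hat p$ is the function $\f\mapsto b_\f+c_\f$.
\end{definition}

\section{A Short Completeness Proof}\label{comp}

We first record soundness, which the main proof does not need but the four-valued version does.

\begin{lemma}\label{sound}
In every probabilistic model, $p_\mu$ satisfies (A1)-(A3), while $\hat p_\mu$ satisfies (D1)-(D6) and has total belief $p_\mu$.
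\end{lemma}
\begin{proof}
As $|\f|^+=n^{-1}([\f])$ and $\mu$ is a probability measure, (A1)-(A3) follow from Fact \ref{basic}$\,i)$. With $T,F$ as above, $b_\f+c_\f=\mu(T)=p_\mu(\f)$, which gives (D4) and (D6). The four sets defining $\hat p_\mu(\f)$ partition $\Sigma$, which gives (D1) and (D2). Negation exchanges $T$ and $F$, which gives (D3). Lastly, $\f\wedge\neg\f$ has positive extension $T\cap F$ and negative extension $T\cup F$, which gives (D5).
\end{proof}

The converses are Theorems 4 and 5 of \citet{KMR}. The first of them is the main theorem.

\begin{theorem}\label{main}
Let $\At$ be finite. For every non-standard probability assignment $p$, exactly one canonical model satisfies $p_\mu=p$.
\end{theorem}

\begin{theorem}\label{four}
Let $\At$ be finite. For every four-valued probability assignment $\hat p$, exactly one canonical model satisfies $\hat p_\mu=\hat p$.
\end{theorem}

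\noindent Together with Lemma \ref{sound}, they yield:

\begin{corollary}
For finite $\At$, the functions $p_\mu$ induced by probabilistic models are exactly those satisfying (A1)-(A3), and the functions $\hat p_\mu$ are exactly those satisfying (D1)-(D6).
\end{corollary}

\begin{proof}[Proof of Theorem \ref{main}]
List the subsets of $\lit$ in order of non-decreasing size as $\emptyset=x_0,x_1,\dots,x_N=\lit$. For $1\le k\le N$ put
\[ \theta_k=\bigvee_{j=k}^{N}\ \bigwedge_{\ell\in x_j}\ell. \]
A valuation makes $\theta_k$ true iff it includes one of $x_k,\dots,x_N$. Since proper supersets come later in the list, $[\theta_k]=\{x_k,\dots,x_N\}$.

Let $t_k=p(\theta_k)$, and add $t_0=1$ and $t_{N+1}=0$. By (A1) and (A2), $t_0\ge t_1\ge\dots\ge t_{N+1}$. Hence there is exactly one probability measure $\mu$ on $\PL$ with $\mu([\theta_k])=p(\theta_k)$ for $1\le k\le N$, namely
\[ \mu(\{x_k\})=t_k-t_{k+1}\qquad(0\le k\le N). \]
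This proves uniqueness.

Now let $\f$ be any formula and $1\le k<N$. Apply (A3) to $\f\wedge\theta_k$ and $\theta_{k+1}$. Their conjunction is equivalent to $\f\wedge\theta_{k+1}$. Their disjunction is equivalent to $\theta_k$ if $x_k\in[\f]$, and to $\theta_{k+1}$ otherwise. So
\begin{align*}
p(\f\wedge\theta_k)-p(\f\wedge\theta_{k+1})
&=p\bigl((\f\wedge\theta_k)\vee\theta_{k+1}\bigr)-p(\theta_{k+1})\\
&=\mu([\f]\cap\{x_k\}).
\end{align*}
Summing over $k$ gives
\begin{equation}\label{sum}
p(\f\wedge\theta_1)-p(\f\wedge\theta_N)=\mu([\f]\setminus\{x_0,x_N\}).
\end{equation}
As $x_0\notin[\f]$ and $x_N\in[\f]$, the two formulas on the left are equivalent to $\f$ and $\theta_N$, and (\ref{sum}) reads $p(\f)-t_N=\mu([\f])-t_N$. Thus $p=p_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
The total belief $p$ of $\hat p$ satisfies (A1) by (D1) and (D2), (A2) by (D4), and (A3) by (D6). Moreover, a four-valued assignment is determined by its total belief, since (D5), (D3) and (D2) give
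\[ c_\f=p(\f\wedge\neg\f),\quad b_\f=p(\f)-c_\f,\quad d_\f=b_{\neg\f},\quad u_\f=1-b_\f-d_\f-c_\f. \]
By Lemma \ref{sound}, a canonical model therefore satisfies $\hat p_\mu=\hat p$ iff it satisfies $p_\mu=p$. By Theorem \ref{main}, exactly one does.
\end{proof}

To illustrate the construction, take a single atom $q$ and the list $\emptyset$, $\{\neg q\}$, $\{q\}$, $\{q,\neg q\}$. Up to equivalence, the chain consists of $q\vee\neg q$, $q$ and $q\wedge\neg q$. Its probabilities
\[ 1\ \ge\ p(q\vee\neg q)\ \ge\ p(q)\ \ge\ p(q\wedge\neg q)\ \ge\ 0 \]
cut the unit interval into four pieces. From the top, their lengths are the uncertainty, pure disbelief, pure belief and conflict about $q$. With $m$ atoms the picture is the same, with $4^m$ pieces.

\medskip
\noindent{\it Remark:} The proof never uses that all truth sets are upward closed, and so it survives the loss of this property. Enlarge the language by any connectives or constants given by four-valued truth tables, and define truth sets and entailment as before. Assume (A1)-(A3), and in addition that $p(\f)=0$ if $[\f]=\emptyset$ and $p(\f)=1$ if $[\f]=\PL$. The argument up to and including (\ref{sum}) is unchanged. The truth set of $\f\wedge\theta_N$ is $[\theta_N]$ or empty, according to whether $x_N\in[\f]$. That of $\f\vee\theta_1$ is $\PL$ or $[\theta_1]$, according to whether $x_0\in[\f]$. Hence
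\begin{align*}
p(\f\wedge\theta_N)&=\mu([\f]\cap\{x_N\}),\\
p(\f)-p(\f\wedge\theta_1)=p(\f\vee\theta_1)-p(\theta_1)&=\mu([\f]\cap\{x_0\}).
\end{align*}
Adding these to (\ref{sum}) gives $p(\f)=\mu([\f])$ again. Existence in this generality also falls under the result of \citet{Paris}.

\section{Conclusions}\label{concl}

A proof of Theorem \ref{main} has to produce masses, show that they form a probability distribution, check them against every formula, and exclude other choices. In \citet{KMR} these tasks depend on each other. The mass of a non-empty $x$ is $p(\bigwedge x)$ minus the masses of all proper supersets of $x$. To see that it is non-negative, one must already know that the masses constructed so far are correct on a disjunction of longer clauses. This in turn rests on reducing disjunctions to conjunctions of literals by repeated use of (A3), and the normal form theorem is needed to reach the remaining formulas. In the proof above, each mass is the difference of two consecutive terms of a monotone sequence. Three of the four tasks are thereby settled at once, and the fourth is one sum in which $\f$ is never decomposed.

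The route of \citet{B22} has two stages. One first identifies the formulas, up to equivalence, with the non-empty proper upward closed subsets of $\PL$, and adjoins the two missing bounds. One must then extend $p$ from this lattice to the power set. The shortest other way we know to do the latter without quoting a theorem is the standard argument by join-irreducible elements \citep[cf.][]{Rota}. It gives $x$ the mass $p(\{y\mid y\supseteq x\})-p(\{y\mid y\supsetneq x\})$ and proceeds by induction on upward closed sets, removing one minimal element at a time. That second stage is about as long as our argument. The saving lies in the first stage, which the chain makes unnecessary: we never determine which sets are definable, and write down only the $N$ formulas $\theta_k$.

Finally, the chain supplies coordinates. By Lemma \ref{sound} and the proof of Theorem \ref{main}, every sequence $1\ge t_1\ge\dots\ge t_N\ge0$ equals $(p(\theta_1),\dots,p(\theta_N))$ for exactly one non-standard probability assignment $p$. Over finitely many atoms, an agent may thus choose her credences along the chain freely, subject only to (A1) and (A2), and the axioms then fix all her other credences.

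\begin{thebibliography}{99}

\bibitem[Belnap(1977)]{Belnap}
Belnap, N.~D. (1977). A useful four-valued logic. In J.~M. Dunn and G.~Epstein (Eds.), {\em Modern Uses of Multiple-Valued Logic}. Reidel.

\bibitem[B\'ilkov\'a et~al.(2022)]{B22}
B\'ilkov\'a, M., S.~Frittella, D.~Kozhemiachenko, O.~Majer, and S.~Nazari (2022). Reasoning with belief functions over Belnap--Dunn logic. arXiv:2203.01060.

\bibitem[B\'ilkov\'a et~al.(2023)]{B23}
B\'ilkov\'a, M., S.~Frittella, D.~Kozhemiachenko, and O.~Majer (2023). Two-layered logics for paraconsistent probabilities. arXiv:2303.04565.

\bibitem[Borja Mac\'ias et~al.(2026)]{BCH}
Borja Mac\'ias, V., M.~E. Coniglio, and A.~Hern\'andez-Tello (2026). Paraconsistent and paracomplete probabilities: Measuring reliable and unreliable beliefs. arXiv:2608.20228.

\bibitem[Dunn(1976)]{Dunn76}
Dunn, J.~M. (1976). Intuitive semantics for first-degree entailments and `coupled trees'. {\em Philosophical Studies\/}~29, 149--168.

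\bibitem[Dunn(2010)]{Dunn10}
Dunn, J.~M. (2010). Contradictory information: Too much of a good thing. {\em Journal of Philosophical Logic\/}~39, 425--452.

\bibitem[Edmonds(1970)]{Edmonds}
Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In {\em Combinatorial Structures and Their Applications}, pp.~69--87. Gordon and Breach.

\bibitem[Horn and Tarski(1948)]{HT}
Horn, A. and A.~Tarski (1948). Measures in Boolean algebras. {\em Transactions of the American Mathematical Society\/}~64, 467--497.

\bibitem[Klein et~al.(2020)]{KMR}
Klein, D., O.~Majer, and S.~Rafiee Rad (2020). Probabilities with gaps and gluts. arXiv:2003.07408.

\bibitem[Lov\'asz(2023)]{Lovasz}
Lov\'asz, L. (2023). Submodular setfunctions on sigma-algebras, version 2. arXiv:2302.04704.

\bibitem[Mares(1997)]{Mares}
Mares, E.~D. (1997). Paraconsistent probability theory and paraconsistent Bayesianism. {\em Logique et Analyse\/}~160, 375--384.

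\bibitem[Paris(2001)]{Paris}
Paris, J.~B. (2001). A note on the Dutch Book method. In {\em Proceedings of the Second International Symposium on Imprecise Probabilities and Their Applications}.

\bibitem[Rota(1971)]{Rota}
Rota, G.-C. (1971). On the combinatorics of the Euler characteristic. In L.~Mirsky (Ed.), {\em Studies in Pure Mathematics}, pp.~221--233. Academic Press.

\bibitem[Shapley(1971)]{Shapley}
Shapley, L.~S. (1971). Cores of convex games. {\em International Journal of Game Theory\/}~1, 11--26.

\bibitem[Smiley(1944)]{Smiley}
Smiley, M.~F. (1944). An extension of metric distributive lattices with an application in general analysis. {\em Transactions of the American Mathematical Society\/}~56, 435--447.

\bibitem[Zhou(2013)]{Zhou}
Zhou, C. (2013). Belief functions on distributive lattices. {\em Artificial Intelligence\/}~201, 1--31.

\end{thebibliography}

\end{document}
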